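\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Jr}{J^{\mathrm{rel}}}

\begin{document}

\title{Online Balanced Scaling for Networked Storage under I.I.D.\ Uncertainty:\\ A Guarantee without Marginal Cost Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storage in a power network is useful only as far as generators and lines can accommodate its actions. Qin, Chow, Yang and Rajagopal bound the sub-optimality of their online modified greedy algorithm in terms of the worst-case range of marginal costs, and their proof uses an unconstrained generator beside every storage. This paper proves a guarantee that needs neither. Consider $n$ storages without self-discharge, initially half full, each taking $k$ periods to fill or to empty. Suppose that costs and constraints are convex, that the network can run with the storages idle, and that the disturbances are i.i.d.\ with unknown law. Our online algorithm obtains in expectation a fraction $1-O(\sqrt{n\log(n+1)}/k)$ of the optimal cost savings, less a sampling term that vanishes as the number of stored observations grows. Against the stationary relaxation that underlies both analyses, every policy loses a fraction of order $\min\{1,\sqrt n/k\}$ on some DC networks. With self-discharge that the network can supply, the square root of our rate holds, with savings measured from the costliest constant storage level. When marginal costs are bounded, a variant has a limiting bound strictly below that of Qin et al.\ for all admissible parameters. For nonconvex networks without self-discharge, another variant, which needs a global solver, loses a fraction $O(n^2/k)$ in the limit.
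\end{abstract}

\section{Introduction}

Wind and solar generation make the supply of a grid random, and storage carries the surplus of one period to the shortage of another. When several storages share a network, line flows couple their actions within a period, while their levels couple the periods. Dynamic programming is out of reach beyond a few devices. One therefore looks for tractable policies whose distance from optimality can be bounded.

Qin, Chow, Yang and Rajagopal \cite{QCYR} gave such a policy, the online modified greedy (OMG) algorithm. Take $n$ storages without self-discharge, with power limits $\pm1$ and capacity $k>2$, under i.i.d.\ disturbances. Their main theorem bounds the sub-optimality by $nD/(2(k-2))$, where $D$ is the range of the marginal cost at a bus. The constant $D$ restricts the theorem in two ways. It is set by the most extreme price that can occur, so the bound may exceed the whole value of the storage. It is also finite only if the system can absorb every change in the action of a single storage. Under generation and line limits, one storage may be unable to stop unless others stop with it.

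Related guarantees fall into two groups. Those of the first group are additive. Lyapunov optimization \cite{Neely} gives gaps inversely proportional to capacity when marginal costs are bounded \cite{Urg,QCYR1}. Learning the multipliers reduces the required capacity under further conditions \cite{Huang}, and mirror backpressure treats closed networks with bounded payoffs \cite{KQ}. Recent regret bounds concern a single storage \cite{AN,AKK}. Simulation-based gradient methods apply to broad classes of multistage programs, at a cost exponential in a power of the inverse accuracy \cite{ZJ,CCG}. Guarantees of the second group are multiplicative, and do not depend on the scale of prices. Examples are known for trading a single good \cite{Correa} and for closed queueing networks with known rates, in which one unit moves at a time \cite{BFL}. In a meshed power network, one feasible action can move all storage levels at once.

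This paper proves a multiplicative guarantee for general storage networks under i.i.d.\ disturbances. It makes three contributions.

First, Theorem~\ref{thm:main} removes the marginal cost bounds from the theorem of \cite{QCYR}. It assumes convexity, half-full initial levels, and that the network can hold the levels constant. For the storages above, the fraction of the optimal savings that is lost is at most
\[
\min\big\{n,\ \pi\sqrt{2n\ln(n+1)}\big\}\big/k,
\]
plus a vanishing sampling term. A weaker rate holds with self-discharge. We know of no earlier guarantee for general storage networks whose limiting loss is independent of the costs, the network and the disturbance law. Theorem~\ref{thm:lower} shows that the displayed rate is optimal up to $O(\sqrt{\log(n+1)})$ for guarantees relative to the stationary relaxation.

Second, nothing in the original guarantee is given up. In the setting of \cite{QCYR}, and with a growing sample, one policy satisfies both the multiplicative bound and an additive bound strictly smaller than that of OMG (Theorem~\ref{thm:add}).

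Finally, for storage without self-discharge, a loss of order $n^2/k$ holds without convexity, given a global solver (Theorem~\ref{thm:nonconvex}). This covers AC power flow, which \cite{QCYR} lists as a future direction.

Several ingredients come from earlier work. Banerjee, Freund and Lykouris \cite{BFL} obtain their ratio from a balanced plan under which all requests are served with equal probability. Controlling a random walk so that a chosen law stays invariant is a method of discrepancy theory \cite{LSS,SV}. The closest result is that of Smirnov and Vershynin \cite{SV}, who confine a walk with \emph{symmetric} steps by a Metropolis rule. We use their squared-cosine density and its Fisher information. Storage actions have no such symmetry, and the new element here is a rule, \eqref{eq:rule}, that needs only a zero mean. Solving a program on past observations and applying the part that belongs to the current one follows Kesselheim et al.\ \cite{KRTV}. Independence between an inventory and past samples is also used in \cite{Correa}.

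Section~\ref{sec:model} states the problem. Section~\ref{sec:alg} presents the algorithm and the main theorem, Section~\ref{sec:var} the two variants, and Section~\ref{sec:ex} two examples. Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Centralized Problem}

The network has bus set $V$, with storages at the buses $[n]=\{1,\dots,n\}\subseteq V$. Storage $i$ has level $s_i(t)\in[S_i^{\min},S_i^{\max}]$, action $u_i(t)\in[U_i^{\min},U_i^{\max}]$ and efficiency $\lambda_i\in(0,1]$. It is \emph{ideal} if $\lambda_i=1$. Let $\mathcal S$ and $\mathcal U$ be the boxes of levels and of actions, let $s^\circ$ be the center of $\mathcal S$, and let $\Lambda=\mathrm{diag}(\lambda_i)$. Put
\[
S_i=S_i^{\max}-S_i^{\min}>0,\qquad \Delta_i=U_i^{\max}-U_i^{\min}>0,\qquad \eta_i=\frac{\Delta_i}{2S_i}.
\]
Thus $\eta_i=1/k$ for power limits $\pm1$ and capacity $k$.

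The disturbance $\omega=(\delta,p)$ consists of net supplies and cost parameters. With $u_i=0$ for $i\notin[n]$, the cost of the storage action $u$ is
\begin{equation}\label{eq:C}
C(u,\omega)=\min_{r,\theta,f}\Big\{\sum_{i\in V}g_i(r_i;p_i):\
\delta_i+r_i=u_i+\sum_jf_{ij},\ \ f_{ij}=B_{ij}(\theta_i-\theta_j),\ \ |f_{ij}|\le F_{ij}^{\max}\Big\}.
\end{equation}
Here $r$, $\theta$ and $f$ are generation, phase angles and line flows. We set $C=+\infty$ if $u\notin\mathcal U$ or if the constraints cannot be met. This is the model of \cite{QCYR}, except that $g_i$ may take the value $+\infty$. Generation limits, outages and buses without a generator are therefore included.

Our upper bounds use the network only through $C$, so any other network model may replace \eqref{eq:C}. Throughout, $C$ is jointly measurable and lower semicontinuous in $u$, and its finite values are bounded. The algorithms do not need to know this bound.

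A policy chooses $u(t)$ after observing $\omega(1),\dots,\omega(t)$, and may randomize. The problem is
\begin{subequations}\label{eq:P}
\begin{align}
\text{minimize}\quad&J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,C(u(t),\omega(t))\\
\text{subject to}\quad&s(t+1)=\Lambda s(t)+u(t)\in\mathcal S,\qquad C(u(t),\omega(t))<\infty,
\end{align}
\end{subequations}
with $s(1)\in\mathcal S$ given. Its optimal value is $J^\star$.

\subsection{Benchmarks}

The actions that hold some level constant form the box $\B=(I-\Lambda)\mathcal S$. Define
\begin{equation}\label{eq:bench}
J^0=\sup_{b\in\B}\E\,C(b,\omega),\qquad
\Jr=\inf_{u(\cdot)}\big\{\E\,C(u(\omega),\omega):\ \E\,u(\omega)\in\B\big\}.
\end{equation}
For ideal storages $\B=\{0\}$. Then $J^0$ is the cost without storage, and $J^0-J^\star$ is the largest saving that storage can produce. With self-discharge, $J^0$ is the cost of holding the most expensive level. The value $\Jr$ is that of the stationary relaxation, called P2 in \cite{QCYR}. Under the assumptions below, $\Jr\le J^\star\le J^0$ (Lemma~\ref{lem:rel}).

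\section{Online Balanced Scaling Algorithm for Networked Storage Control}\label{sec:alg}

\subsection{Algorithm}

The online balanced scaling (OBS) algorithm plans an action without looking at the storage levels. It then shortens that action by one factor common to all storages. Convexity keeps the shortened action feasible for the network.

\medskip\noindent\textbf{Input Data.}
The algorithm takes the storage parameters, the function $C$, and deterministic sample sizes with $N_1=1$ and $N_{t+1}\in\{N_t,N_t+1\}$. One may take $N_t=\min\{t,N\}$, or let $N_t\to\infty$ as slowly as desired. No price bounds and no information on the law of $\omega$ are used.

\medskip\noindent\textbf{Offline Phase.}
Compute
\begin{equation}\label{eq:eps}
\epsilon=\min\big\{\|\eta\|_1,\ \pi\sqrt{2\ln(n+1)}\,\|\eta\|_2\big\}.
\end{equation}
Choose a margin $\rho$, a weight $\nu$ and widths $R_i$ as follows.
\begin{itemize}
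\item If all storages are ideal, set $\rho=0$, $\nu=\epsilon$ and $R_i=S_i$.
\item Otherwise, set $\rho=\nu=\sqrt{2\epsilon}$ and $R_i=\rho S_i/2$.
\end{itemize}
Let $\bar\epsilon=\rho+\nu$, $b^\circ=(I-\Lambda)s^\circ$ and $\B_\rho=(1-\rho)\B+\rho b^\circ$. If $\bar\epsilon\ge1$, the algorithm applies $b^\circ$ in every period. Otherwise it selects a convex region $\A\subseteq Q=\prod_i[-R_i/2,R_i/2]$ and a point $X\in\A$.
\begin{itemize}
\item \emph{Box region}, if $\epsilon=\|\eta\|_1$: take $\A=Q$ and $X$ uniform on $Q$.
\item \emph{Rounded region}, otherwise: draw $X$ from the density $\mu(x)=\prod_i(2/R_i)\cos^2(\pi x_i/R_i)$ on $Q$, draw $h$ uniformly from $(0,\mu(X))$, and take $\A=\{x\in Q:\mu(x)\ge h\}$.
\end{itemize}
In both cases $\A=-\A$, and $X$ is uniform on $\A$ given $\A$. Initialize two virtual states, $x^\pm(1)=\pm X$.

\medskip\noindent\textbf{Online Phase.}
In period $t$, with $N=N_t$, perform four steps.
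\begin{enumerate}
\item \emph{Sample.} Keep the first $N-1$ entries of the previous list of disturbances. Insert $\omega(t)$ at a uniformly random position $j_t\in[N]$. Call the result $\Omega(t)=(\omega_1,\dots,\omega_N)$.
\item \emph{Plan.} Solve, in the variables $b,y_1,\dots,y_N\in\R^n$,
\begin{equation}\label{eq:plan}
\text{minimize}\ \ \frac1N\sum_{j=1}^N\big[\nu\,C(b,\omega_j)+(1-\nu)\,C(b+y_j,\omega_j)\big]
\quad\text{subject to}\quad b\in\B_\rho,\ \ \sum_{j=1}^Ny_j=0.
\end{equation}
\item \emph{Group.} Write the all-ones vector as a sum of nonzero vectors $w^m\in\R_+^N$, each with at most $n+1$ nonzero entries and with $\sum_jw_j^my_j=0$. Draw $m$ with probability $w^m_{j_t}$, and let $G$ be the support of $w^m$.
\item \emph{Scale.} For $x\in\A$ and $j\in G$, define
\begin{equation}\label{eq:rule}
\alpha_j(x)=\max\big\{a\in[0,1]:\ x+a(y_j-y_l)\in\A\ \text{ for all }l\in G\big\}.
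\end{equation}
With $\alpha^\pm=\alpha_{j_t}(x^\pm(t))$, set
\[
x^\pm(t+1)=x^\pm(t)+\alpha^\pm y_{j_t},\qquad u(t)=b+\tfrac12(\alpha^++\alpha^-)\,y_{j_t},
\]
and dispatch the network by \eqref{eq:C}.
\end{enumerate}
The minimizer in Step 2 and the decomposition in Step 3 are fixed measurable functions of the list, chosen without reference to $j_t$. See \cite[Ch.~14]{RW} for measurable selections. As in the main theorem of \cite{QCYR}, all programs are taken to be solved exactly.

The decomposition exists by Carath\'eodory's theorem. If a nonzero vector $w\ge0$ satisfies $\sum_jw_jy_j=0$, then so does a probability vector supported on at most $n+1$ points of the support of $w$. Subtracting its largest admissible multiple shrinks the support of $w$, so at most $N$ repetitions suffice.

Rule \eqref{eq:rule} takes the longest step whose endpoint could also have been reached from $\A$, with the same factor, by every other member of the group. This keeps each virtual state exactly uniform on $\A$ and independent of the stored observations. It also gives all members of a group the same expected factor. Expensive and cheap actions are thus cut back equally, which is why prices drop out of the bound.

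\subsection{Performance Guarantees}

\begin{assumption}\label{ass}
The main theorem uses four conditions.
\begin{enumerate}
\item[\textbf{A1}] The disturbances $\omega(t)$ are i.i.d.\ over time, with arbitrary dependence across buses.
\item[\textbf{A2}] $C(\cdot,\omega)$ is convex for every $\omega$.
\item[\textbf{A3}] $C(b,\omega)<\infty$ for all $b\in\B$ and all $\omega$.
\item[\textbf{A4}] $s(1)=s^\circ$.
\end{enumerate}
\end{assumption}

For ideal storages, A3 says only that the network can be operated without them. With unconstrained generators it reduces to $\B\subseteq\mathcal U$, the controllability assumption of \cite{QCYR}. In that setting A4 can be removed as well (Theorem~\ref{thm:add}).

\begin{theorem}[Performance]\label{thm:main}
Under Assumption~\ref{ass}, OBS is feasible for \eqref{eq:P}, and in every period
\begin{equation}\label{eq:main}
\E\,C(u(t),\omega(t))\le J^\star+(\bar\epsilon+\tau_t)(J^0-J^\star),\qquad
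\tau_t=6\sqrt{(n+1)\chi/N_t}.
\end{equation}
Here $\bar\epsilon=\epsilon$ if all storages are ideal, and $\bar\epsilon=\sqrt{8\epsilon}$ otherwise. The constant $\chi$ is finite and depends only on the instance. If $\omega$ takes finitely many values, each with probability at least $q$, then $\chi\le1/q$. In particular, for any law of $\omega$, if $N_t\to\infty$ then
\begin{equation}\label{eq:limit}
J^\star\le J^{\mathrm{OBS}}\le J^\star+\bar\epsilon\,(J^0-J^\star).
\end{equation}
The upper bounds also hold with $\Jr$ in place of $J^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Expectations include the randomization of the algorithm.

\begin{remark}[Computation]
A period requires one convex program with at most $2N_t$ copies of the network, at most $N_t$ linear programs, two one-dimensional searches and one dispatch. For finitely many scenarios, a fixed sample of size $36(n+1)/(q\bar\epsilon^2)$ gives a loss of at most $2\bar\epsilon$, whatever the costs.
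\end{remark}

\begin{remark}[Other Initial Levels]
For ideal storages, $J^0$ and $\Jr$ do not depend on $\mathcal S$. The theorem therefore applies to any $s(1)$ in the interior of $\mathcal S$, with $S_i$ replaced by twice the distance from $s_i(1)$ to its nearer bound.
\end{remark}

\section{Two Variants of the Algorithm}\label{sec:var}

\subsection{Bounded Marginal Costs}

In \cite{QCYR}, the generator at bus $i$ can absorb any change of $u_i$ at a marginal cost in $[\underline D_i,\overline D_i]$. Keeping the flows fixed then shows that $C$ is finite on $\mathcal U$ and that
\begin{equation}\label{eq:lip}
C(u',\omega)-C(u,\omega)\le\sum_i\phi_i(u_i'-u_i)\quad(u,u'\in\mathcal U),\qquad
\phi_i(a)=\max\{\overline D_ia,\ \underline D_ia\}.
\end{equation}
Each storage can now be corrected separately. The \emph{clipped variant} runs Steps 1 and 2 with $\rho=\nu=0$, sets $\tilde u(t)=b+y_{j_t}$, and applies
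\begin{equation}\label{eq:clip}
u(t)=\Pi_{\mathcal S}\big(\Lambda s(t)+\tilde u(t)\big)-\Lambda s(t),
\end{equation}
where $\Pi$ denotes projection. It does not use $\underline D_i$ or $\overline D_i$. Put $D_i=\overline D_i-\underline D_i$, $P_i=\max\{\overline D_i,-\underline D_i\}$ and
\[
\beta_i=\min\Big\{\frac{D_i\Delta_i^2}{8S_i}+(1-\lambda_i)P_iS_i,\ \
\frac{\max\{D_i,P_i\}\Delta_i^2}{8S_i}+\frac{(1-\lambda_i)P_iS_i}{2}\Big\}.
\]
The OMG bound is $\sum_iM_i(\Gamma_i)/W_i$. Appendix~\ref{app:def} recalls its definition.

\begin{theorem}[Comparison with OMG]\label{thm:add}
Assume A1, A2 and $\B\subseteq\mathcal U$, and let $C$ be finite on $\mathcal U$ and satisfy \eqref{eq:lip}. Let $s(1)\in\mathcal S$ be arbitrary.
\begin{enumerate}
\item[(a)] The clipped variant is feasible. If $N_t\to N\le\infty$, its cost satisfies
$J\le J^\star+\sum_i\beta_i+\sum_iP_i\Delta_i/(2\sqrt N)$.
\item[(b)] For every admissible pair of OMG parameters, $\beta_i<M_i(\Gamma_i)/W_i$.
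\item[(c)] If $N_t\to\infty$, an online combination of OBS and the clipped variant is feasible and satisfies
\[
J-J^\star\le\min\Big\{\sum_i\beta_i,\ \ \bar\epsilon\,(J^0-J^\star)\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:add}. Parts (a) and (c) do not need the condition $\Delta_i<S_i$ imposed in \cite{QCYR}.

\subsection{Nonconvex Networks}

With AC power flow or discrete set points, a shortened action may be infeasible. The \emph{rejection variant}, defined for ideal storages, either applies a planned action in full or leaves the storages idle. Appendix~\ref{app:nonconvex} describes it and proves the following result. Its planning step requires global optimization, and we make no claim about its running time.

\begin{theorem}[Nonconvex Networks]\label{thm:nonconvex}
Let all storages be ideal, and assume A1, A3 and A4. If $N_t\to\infty$, the rejection variant is feasible and satisfies
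\[
J-J^\star\le4(n+1)\|\eta\|_1\,(J^0-J^\star).
\]
\end{theorem}

\section{Analytical Examples}\label{sec:ex}

\subsection{Single Bus with a High Price Cap}

The dependence of OMG on the price range is a property of that algorithm and not only of its analysis. Take one ideal storage with power limits $\pm1$ and capacity $k>2$, initially half full, and let $C(u,p)=pu$. The operator knows only that $p\in[0,2k]$. In fact $p$ equals $1$ or $2$ with equal probability. Then $J^0=0$ and $\Jr=-1/2$, so OBS with $N_t\to\infty$ saves at least $(1-1/k)/2$ per period.

OMG charges or discharges at full power according to whether $p$ is below or above the threshold $-(s+\Gamma)/W$. Let ties also be resolved at full power. Admissibility forces $W<1/2$, so the threshold moves by more than $2$ in every period. It therefore lies in $[1,2]$ in at most one of any two consecutive periods. In the other periods the action does not depend on $p$, and $(p-3/2)u$ has conditional mean zero. Since $u$ averages to zero over time, OMG saves at most $1/4$ per period, however large $k$ is.

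\subsection{Meshed Network with Generation Limits}

\begin{theorem}[Gap of the Relaxation]\label{thm:lower}
Let $n+1\ge2$ be a power of two and let $k>0$. There is a DC network \eqref{eq:C} with $2n+1$ buses and $n$ ideal storages, each with power limits $\pm1$ and capacity $k$, that satisfies Assumption~\ref{ass} and has
\[
J^0-\Jr=1,\qquad J^\star-\Jr\ge\frac{\sqrt n}{5\sqrt n+6k}.
\]
Within their limits, all its generators have marginal costs of absolute value at most $2/(n+1)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For ideal storages, the factor $\epsilon$ is thus optimal up to $O(\sqrt{\log(n+1)})$ in any guarantee relative to $\Jr$. The theorem does not exclude better guarantees from other lower bounds on $J^\star$.

\begin{remark}[Generation Limits]
A remark in \cite{QCYR} states that generation limits can be added without changing the analysis. That analysis proves $J\le\Jr+\sum_iM_i/W_i$. If the marginal costs of the generators are used as $\underline D_i$ and $\overline D_i$, then on the network above this sum, at its best parameters, is less than $2/(k-2)$. For $n\ge1023$ and $k\ge\sqrt n$, no feasible policy satisfies that inequality. Generation limits therefore need a separate argument.
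\end{remark}

\section{Conclusion and Future Directions}\label{sec:end}

Under Assumption~\ref{ass}, a storage network can be operated online with a limiting relative loss that depends only on the ratios of power to capacity. When marginal costs are bounded, this guarantee can be combined with an additive one that improves on OMG.

Three questions remain. (i) A factor $\sqrt{\log(n+1)}$ separates Theorems~\ref{thm:main} and~\ref{thm:lower} for ideal storages, and we have not shown that the rates for self-discharge or for nonconvex networks are sharp. (ii) OBS solves a larger program than OMG, and its grouping and scaling steps are centralized, so a distributed implementation is open. (iii) The exact invariance of the virtual state relies on A1, and serially dependent disturbances would need a new argument.

\appendices

\section{Definitions and Expressions for the OMG Bound}\label{app:def}

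In each period OMG minimizes $C(u,\omega(t))+\sum_i(\lambda_i/W_i)(s_i(t)+\Gamma_i)u_i$ over $u\in\mathcal U$. The pair $(\Gamma_i,W_i)$ is \emph{admissible} if $W_i>0$ and
\begin{equation}\label{eq:adm}
W_iD_i\le S_i-\Delta_i,\qquad
-W_i\underline D_i+U_i^{\max}-S_i^{\max}\le\lambda_i\Gamma_i\le-W_i\overline D_i+U_i^{\min}-S_i^{\min}.
\end{equation}
Theorem 1 of \cite{QCYR} bounds the sub-optimality of OMG by $\sum_iM_i(\Gamma_i)/W_i$, where
\[
M_i(\Gamma_i)=\frac12\max_{u\in\{U_i^{\min},U_i^{\max}\}}\big(u+(1-\lambda_i)\Gamma_i\big)^2
+\lambda_i(1-\lambda_i)\max_{s\in\{S_i^{\min},S_i^{\max}\}}(s+\Gamma_i)^2 .
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has three parts.
\begin{enumerate}
\item Compare problem \eqref{eq:P} with its relaxation.
\item Analyze the scaling rule and deduce feasibility.
\item Bound the expected cost by the value of \eqref{eq:plan}, and bound that value in terms of $\Jr$.
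\end{enumerate}

\begin{lemma}[Relaxation]\label{lem:rel}
Under A1--A3, the infimum in \eqref{eq:bench} is attained by some $u^{\mathrm{rel}}$. For every initial level, $\Jr\le J^\star\le J^0$.
\end{lemma}

\begin{IEEEproof}
Holding the initial level shows that $J^\star\le J^0$. The functional $u\mapsto\E\,C(u(\omega),\omega)$ on $L^2$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. The $\mathcal U$-valued functions form a weakly sequentially compact set, so the infimum is attained.

Given a feasible policy, let $u_T(\omega)=T^{-1}\sum_{t\le T}\E[u(t)\mid\omega(t)=\omega]$. By Jensen's inequality, $\E\,C(u_T(\omega),\omega)$ is at most the expected average cost of the policy over $T$ periods. Since
\[
\sum_{t\le T}u(t)=(I-\Lambda)\sum_{t\le T}s(t)+s(T+1)-s(1),
\]
the distance from $\E\,u_T$ to $\B$ is $O(1/T)$. A weak limit point of $(u_T)$ is thus feasible in \eqref{eq:bench}, and its cost is at most $J$.
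\end{IEEEproof}

If $\bar\epsilon\ge1$, the algorithm holds the level $s^\circ$ at expected cost at most $J^0$, and the theorem follows from Lemma~\ref{lem:rel} with $\chi=0$. Assume from now on that $\bar\epsilon<1$. For a subset of $\R^n$, $|\cdot|$ denotes volume.

\begin{lemma}[Scaling Rule]\label{lem:rule}
Let $\A\subset\R^n$ be compact and convex with $|\A|>0$. Let $(y_l)_{l\in G}$ be a finite family and $w$ a probability vector on $G$ with $\sum_lw_ly_l=0$. Define $\alpha_j$ by \eqref{eq:rule}, put $\A_a=\bigcap_{l\in G}(\A+ay_l)$, and let $X$ be uniform on $\A$.
\begin{enumerate}
\item[(i)] $x+\alpha_j(x)y_j\in\A$ for all $x\in\A$ and $j\in G$.
\item[(ii)] $\E\,\alpha_j(X)=\int_0^1|\A_a|/|\A|\,da$, which does not depend on $j$.
\item[(iii)] If $j$ has law $w$ and is independent of $X$, then $X+\alpha_j(X)y_j$ is uniform on $\A$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The point in (i) is the $w$-average of the points $x+\alpha_j(x)(y_j-y_l)$, which all lie in $\A$.

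For $x\in\A$, the admissible values of $a$ in \eqref{eq:rule} form a closed interval containing $0$. The condition with $l=j$ says that $x\in\A$. Hence, for $a\in[0,1]$,
\begin{equation}\label{eq:level}
\{x\in\A:\ \alpha_j(x)\ge a\}=\A_a-ay_j .
\end{equation}
Integrating the volume of this set over $a$ gives (ii).

For a smooth function $\varphi$,
\[
\varphi(x+\alpha_j(x)y_j)-\varphi(x)=\int_0^1\mathbf 1\{\alpha_j(x)\ge a\}\ y_j^\top\nabla\varphi(x+ay_j)\,da .
\]
Integrate over $x\in\A$ and substitute $z=x+ay_j$. By \eqref{eq:level},
\[
\E\,\varphi(X+\alpha_j(X)y_j)-\E\,\varphi(X)
=y_j^\top\Big(\frac1{|\A|}\int_0^1\!\!\int_{\A_a}\nabla\varphi(z)\,dz\,da\Big).
\]
The vector in parentheses does not depend on $j$. The $w$-average of the right side is therefore zero, which proves (iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, feasibility]
By A3, program \eqref{eq:plan} has a finite value at $y=0$, and it has a minimizer by compactness. Both $b$ and $b+y_{j_t}$ then have finite cost at $\omega_{j_t}=\omega(t)$. By A2, so does $u(t)$.

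It remains to check the levels. Let $\bar x=(x^++x^-)/2$. Then $\bar x(1)=0$, and $\bar x(t)\in\A\subseteq Q$ by Lemma~\ref{lem:rule}(i). Write the vector $b$ of period $t$ as $(I-\Lambda)(s^\circ+c(t))$ with $|c_i(t)|\le(1-\rho)S_i/2$. Since $u(t)=b+\bar x(t+1)-\bar x(t)$, the vector $z=s-s^\circ-\bar x$ satisfies
\[
z(1)=0,\qquad z(t+1)=\Lambda z(t)+(I-\Lambda)\big(c(t)-\bar x(t)\big).
\]
If all storages are ideal, then $z\equiv0$ and $s(t)\in s^\circ+Q=\mathcal S$. Otherwise $|\bar x_i|\le\rho S_i/4$, so $|c_i-\bar x_i|\le S_i/2-\rho S_i/4$. By induction $|z_i|$ obeys the latter bound too. Hence $|s_i-s_i^\circ|\le|z_i|+|\bar x_i|\le S_i/2$.
\end{IEEEproof}

The next lemma bounds the expected factor. Its second part is a functional form of the classical volume estimate for inner parallel bodies \cite{Schneider}, and we prove it directly.

\begin{lemma}[Expected Factor]\label{lem:factor}
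Fix a family as in Lemma~\ref{lem:rule} whose $i$th coordinates lie in an interval of length $\Delta_i$, for each $i$. Let $\bar a=\E\int_0^1|\A_a|/|\A|\,da$, the expectation being over the region. Then
\[
1-\bar a\le\sum_i\frac{\Delta_i}{2R_i}\quad\text{(box region)},\qquad
1-\bar a\le\pi\sqrt{2\ln|G|}\,\Big(\sum_i\frac{\Delta_i^2}{4R_i^2}\Big)^{1/2}\quad\text{(rounded region)}.
\]
In particular, the choices of the offline phase give $\bar a\ge1-\nu$ whenever $|G|\le n+1$.
\end{lemma}

\begin{IEEEproof}
For the box, $|\A_a|/|\A|\ge\prod_i(1-a\Delta_i/R_i)^+\ge1-a\sum_i\Delta_i/R_i$. Integrating over $a$ gives the first bound.

For the rounded region, delete repetitions so that the $y_l$ are distinct. Extend $\mu$ by zero outside $Q$. Then $\mu$ is $C^1$ on $\R^n$, and $\ln\mu$ is strictly concave in the interior of $Q$. The height $h$ has density $|\{\mu\ge h\}|=|\A|$, so
\[
\E\,\frac{|\A_a|}{|\A|}=\int_0^\infty|\A_a|\,dh=\int F(z,a)\,dz,\qquad F(z,a)=\min_l\mu(z-ay_l).
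\]
Let $K(x)=\max_ly_l^\top\nabla\mu(x)$. It is nonnegative because the $y_l$ have weighted mean zero. Let $E_l$ be the set of $x$ at which $l$ is the unique maximizer. These sets are disjoint.

For fixed $z$, the function $F(z,\cdot)$ is Lipschitz. We claim that at each $a>0$ where it is differentiable,
\begin{equation}\label{eq:der}
-\partial_aF(z,a)\le\sum_l(K\mathbf 1_{E_l})(z-ay_l).
\end{equation}
If $F(z,a)=0$, the derivative vanishes because $F\ge0$. Otherwise let $l$ attain the minimum, and put $x=z-ay_l$. The function $a'\mapsto\mu(z-a'y_l)$ touches $F(z,\cdot)$ from above at $a$, so $-\partial_aF=y_l^\top\nabla\mu(x)$. For $l'\ne l$ we have $\mu(x+a(y_l-y_{l'}))\ge\mu(x)>0$, and strict concavity of $\ln\mu$ gives $(y_l-y_{l'})^\top\nabla\mu(x)>0$. Thus $x\in E_l$ and $-\partial_aF=K(x)$, which proves \eqref{eq:der}.

Integrating \eqref{eq:der} over $z$ and over $[0,a]$ yields
\begin{equation}\label{eq:erode}
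1-\int F(z,a)\,dz\le a\int K(x)\,dx=a\,\E\max_ly_l^\top Z,\qquad Z=\nabla\ln\mu(X),\quad X\sim\mu .
\end{equation}
The coordinates $Z_i=-(2\pi/R_i)\tan(\pi X_i/R_i)$ are independent and symmetric, with $\E Z_i^2=4\pi^2/R_i^2$. As $\E Z=0$, translating all $y_l$ by one vector does not change the last expectation in \eqref{eq:erode}. In estimating it we may therefore assume $|y_{l,i}|\le\Delta_i/2$.

For a vector $\sigma$ of independent uniform signs and fixed vectors $v_l$, the sub-Gaussian maximal inequality \cite{BLM} states that $\E\max_{l\in G}\sigma^\top v_l\le\sqrt{2\ln|G|}\max_l\|v_l\|_2$. Apply it conditionally on the $|Z_i|$, and then use Jensen's inequality:
\[
\E\max_ly_l^\top Z\le\sqrt{2\ln|G|}\ \E\Big(\sum_i\frac{Z_i^2\Delta_i^2}4\Big)^{1/2}
\le\pi\sqrt{2\ln|G|}\,\Big(\sum_i\frac{\Delta_i^2}{R_i^2}\Big)^{1/2}.
\]
Integrating \eqref{eq:erode} over $a\in[0,1]$ contributes a factor $1/2$ and gives the second bound.

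Finally, let $|G|\le n+1$. The bound for the selected region is at most $\epsilon=\nu$ when $R_i=S_i$, and at most $2\epsilon/\rho=\nu$ when $R_i=\rho S_i/2$.
\end{IEEEproof}

The stored observations have driven the virtual states, so one might expect the two to be dependent. They are not.

\begin{lemma}[Invariance]\label{lem:inv}
Let $x$ be either $x^+$ or $x^-$. For every $t$:
\begin{enumerate}
\item[(i)] the entries of $\Omega(t)$ are i.i.d.\ copies of $\omega$;
\item[(ii)] $\Omega(t)$, $j_t$ and the pair $(\A,x(t))$ are mutually independent;
\item[(iii)] given $\A$, the state $x(t)$ is uniform on $\A$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The claims hold for $t=1$. Suppose they hold for $t$. Given $\Omega(t)$, $\A$ and $x(t)$, the pair $(j_t,m)$ has probabilities $w_j^m/N$. Now condition on $(\A,\Omega(t),m)$. Then $x(t)$ is uniform on $\A$, and $j_t$ is independent of it with law proportional to $w^m$. By Lemma~\ref{lem:rule}(iii), $x(t+1)$ is uniform on $\A$ under this conditioning. This gives (iii) for $t+1$. Since $\A$ is independent of $\Omega(t)$, it also shows that $(\A,x(t+1))$ is independent of $\Omega(t)$.

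The list $\Omega(t+1)$ is built from a fixed sublist of $\Omega(t)$ and from the fresh variables $\omega(t+1)$ and $j_{t+1}$. So $(\Omega(t+1),j_{t+1})$ is independent of $(\A,x(t+1))$. Given any value of $j_{t+1}$, the new list has i.i.d.\ entries. This proves (i) and (ii) for $t+1$.
\end{IEEEproof}

The last lemma converts a stationary plan into one that is exactly balanced on a sample. It only shortens actions, so it needs no slack in the network.

\begin{lemma}[Sampling]\label{lem:sample}
Let $u(\cdot)$ have finite cost and mean $b\in\B$, and put $v(\omega)=C(b,\omega)-C(u(\omega),\omega)$. There is a constant $\chi<\infty$ with the following property. For every $N$ and i.i.d.\ $\omega_1,\dots,\omega_N$, one can choose $y_1,\dots,y_N$ with sum zero such that
\[
\E\,\frac1N\sum_j\big[C(b,\omega_j)-C(b+y_j,\omega_j)\big]\ge\Big(1-6\sqrt{(n+1)\chi/N}\Big)(\E v)^+ .
\]
If $\omega$ has finitely many values, each of probability at least $q$, one can take $\chi\le1/q$.
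\end{lemma}

\begin{IEEEproof}
If $\E v\le0$, take $y=0$ and $\chi=0$. Otherwise consider the bounded centered vector $(u(\omega)-b,\ v(\omega)-\E v)\in\R^{n+1}$. It lies almost surely in the range of its covariance, of some dimension $d\le n+1$. Let $\xi(\omega)\in\R^d$ be its coordinates in a basis of that range for which $\E\,\xi\xi^\top=I$. Put $\chi=\operatorname{ess\,sup}\|\xi\|_2^2<\infty$. In the finite case $q\,\xi\xi^\top\preceq I$ at every value of $\omega$, so $\chi\le1/q$.

Write $\xi_j=\xi(\omega_j)$, and set
\[
\bar\xi=\frac1N\sum_j\xi_j,\qquad \Sigma=\frac1N\sum_j\xi_j\xi_j^\top,\qquad \zeta=2\sqrt\chi\,\|\bar\xi\|_2 .
\]
If $\Sigma\succeq I/2$ and $\zeta\le1$, define
\[
a_j=\frac{1-\xi_j^\top\Sigma^{-1}\bar\xi}{1+\zeta}.
\]
Since $|\xi_j^\top\Sigma^{-1}\bar\xi|\le\zeta$, these numbers lie in $[0,1]$ and are at least $1-2\zeta$. In all other cases define $a_j=0$. Either way,
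\[
\sum_ja_j\xi_j=0,\qquad 1-a_j\le2\zeta+2\|\Sigma-I\|_F .
\]
We have $\E\|\bar\xi\|_2^2=d/N$ and $\E\|\Sigma-I\|_F^2\le\E\|\xi\|_2^4/N\le\chi d/N$. Therefore $\E(1-a_j)\le6\sqrt{\chi d/N}$.

Take $y_j=a_j(u(\omega_j)-b)$. The identity $\sum_ja_j\xi_j=0$ says that $\sum_jy_j=0$ and that $\sum_ja_jv(\omega_j)=(\E v)\sum_ja_j$. By convexity, $C(b,\omega_j)-C(b+y_j,\omega_j)\ge a_jv(\omega_j)$. Averaging over $j$ and taking expectations proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, performance]
Fix $t$ and condition on $\Omega=\Omega(t)$. Let $(b,y)$ be the minimizer of \eqref{eq:plan}, let $\widehat J(\Omega)$ be its value, and put $v_j=C(b,\omega_j)-C(b+y_j,\omega_j)$.

Every group has nonnegative total savings:
\begin{equation}\label{eq:nonneg}
\sum_jw_j^mv_j\ge0\qquad\text{for all }m .
\end{equation}
Indeed, the vectors $(1-w_j^m)y_j$ also sum to zero. By convexity, substituting them in \eqref{eq:plan} gives a value of at most $\widehat J(\Omega)+(1-\nu)N^{-1}\sum_jw_j^mv_j$, and this cannot be less than $\widehat J(\Omega)$.

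Let $\alpha=(\alpha^++\alpha^-)/2$. Convexity gives $C(u(t),\omega(t))\le C(b,\omega_{j_t})-\alpha v_{j_t}$. All $y_j$ lie in $\mathcal U-b$. So by Lemmas~\ref{lem:inv}, \ref{lem:rule}(ii) and~\ref{lem:factor}, the expectation $\E[\alpha\mid\Omega,j_t,m]$ equals a number $\bar a_m\ge1-\nu$ that does not depend on $j_t$. Using \eqref{eq:nonneg} and $\sum_mw_j^m=1$, we obtain
\begin{align}
\E[C(u(t),\omega(t))\mid\Omega]
&\le\frac1N\sum_jC(b,\omega_j)-\frac1N\sum_m\bar a_m\sum_jw_j^mv_j\nonumber\\
&\le\frac1N\sum_jC(b,\omega_j)-\frac{1-\nu}N\sum_jv_j=\widehat J(\Omega).\label{eq:step}
\end{align}

To bound $\E\widehat J$, apply Lemma~\ref{lem:sample} to $u'=(1-\rho)u^{\mathrm{rel}}+\rho b^\circ$. This defines $\chi$. The mean $b'$ of $u'$ lies in $\B_\rho\subseteq\B$, and
\[
\E\,C(b',\omega)\le J^0,\qquad \Jr\le\E\,C(u'(\omega),\omega)\le(1-\rho)\Jr+\rho J^0 .
\]
In particular, the function $v$ of that lemma satisfies $(\E v)^+\le J^0-\Jr$. The lemma supplies a feasible point of \eqref{eq:plan}, so
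\begin{align*}
\E\widehat J&\le\nu\,\E\,C(b',\omega)+(1-\nu)\,\E\,C(u'(\omega),\omega)+\tau_t(\E v)^+\\
&\le\Jr+(\nu+\rho+\tau_t)(J^0-\Jr).
\end{align*}
With \eqref{eq:step}, this proves \eqref{eq:main} with $\Jr$ in place of $J^\star$.

If $\bar\epsilon+\tau_t\le1$, the right side does not decrease when $\Jr$ is replaced by $J^\star$. If $\bar\epsilon+\tau_t>1$, then \eqref{eq:main} follows from $\E\widehat J\le J^0$, which is seen by taking $b=b^\circ$ and $y=0$. Averaging over $t$ gives \eqref{eq:limit}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

We treat one storage at a time, drop its index, and write $\gamma=1-\lambda$. The following lemma compares clipping with any other way of respecting the bounds on the level.

\begin{lemma}[Clipping]\label{lem:clip}
Let $\tilde u(t)\in[U^{\min},U^{\max}]$, and let $u(t)$ be given by \eqref{eq:clip}. Then $u(t)\in[U^{\min},U^{\max}]$. For any sequence $\hat s(t)\in[S^{\min},S^{\max}]$, put $e(t)=\hat s(t+1)-\lambda\hat s(t)-\tilde u(t)$ and $d(t)=\hat s(t)-s(t)$. Then
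\[
\sum_{t=1}^T\phi\big(u(t)-\tilde u(t)\big)\le\sum_{t=1}^T\big[\phi(e(t))-\gamma\,\phi(d(t))\big]+2PS .
\]
\end{lemma}

\begin{IEEEproof}
Let $\kappa=u(t)-\tilde u(t)$. If $\kappa<0$, then $s(t+1)=S^{\max}$. In that case $d(t+1)\le0$, and $\tilde u(t)>u(t)\ge\gamma S^{\max}\ge U^{\min}$. The case $\kappa>0$ is symmetric. So $u(t)$ respects the power limits, and $\kappa$ and $d(t+1)$ never have opposite signs.

We also have $\kappa+d(t+1)=e(t)+\lambda d(t)$. The function $\phi$ is subadditive and is linear on each half-line. Hence
\[
\phi(\kappa)+\phi(d(t+1))=\phi\big(e(t)+\lambda d(t)\big)\le\phi(e(t))+\lambda\phi(d(t)).
\]
Sum over $t$ and use $|\phi(d)|\le PS$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (a)]
Feasibility follows from Lemma~\ref{lem:clip}. Since $j_t$ is uniform and independent of the list, $\E\,C(\tilde u(t),\omega(t))$ equals the expected value of \eqref{eq:plan}.

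To bound that value, start from the actions $u^{\mathrm{rel}}(\omega_j)$. In each coordinate $i$, move them all in one direction, within $[U_i^{\min},U_i^{\max}]$, until their average equals $\E\,u_i^{\mathrm{rel}}$. The average displacement is the absolute error of a sample mean, so its expectation is at most $\Delta_i/(2\sqrt{N_t})$. By \eqref{eq:lip},
\begin{equation}\label{eq:tilde}
\E\,C(\tilde u(t),\omega(t))\le\Jr+\sum_i\frac{P_i\Delta_i}{2\sqrt{N_t}} .
\end{equation}

Next we bound the cost of clipping at one storage. Let $\hat s(1)$ be uniform on $[S^{\min},S^{\max}]$, independently of everything else. Set $\hat s(t+1)=\hat s(t)+\alpha y_{j_t}$, where $\alpha$ is given by rule \eqref{eq:rule} in dimension one, with this interval as the region and the whole list as the group. The proof of Lemma~\ref{lem:inv} shows that $\hat s(t)$ is uniform and independent of $(\Omega(t),j_t)$.

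Here $e(t)=\gamma\hat s(t)-b-(1-\alpha)y_{j_t}$, and so
\[
\phi(e(t))\le P\,|\gamma\hat s(t)-b|+(1-\alpha)\,\phi(-y_{j_t}).
\]
As $b\in\gamma[S^{\min},S^{\max}]$ is independent of $\hat s(t)$, the first term has mean at most $\gamma PS/2$. By Lemma~\ref{lem:rule}(ii) and the box case of Lemma~\ref{lem:factor}, $\E[1-\alpha\mid\Omega(t),j_t]$ does not depend on $j_t$ and is at most $\Delta/(2S)$. The $y_j$ have mean zero and lie in an interval of length $\Delta$, so
\[
0\le\frac1{N_t}\sum_j\phi(-y_j)=\frac{D}{2N_t}\sum_j|y_j|\le\frac{D\Delta}4 .
\]
Consequently $\E\,\phi(e(t))\le\gamma PS/2+D\Delta^2/(8S)$.

Since $\E\,\hat s(t)$ is the midpoint of the interval, $|\E\,d(t)|\le S/2$. Jensen's inequality gives $-\E\,\phi(d(t))\le-\phi(\E\,d(t))\le PS/2$. By Lemma~\ref{lem:clip}, the long-run mean of $\phi(u-\tilde u)$ is at most the first expression in $\beta$.

Now repeat the argument with $\max\{\overline D,0\}$ and $\min\{\underline D,0\}$ as the marginal cost bounds. The new function $\phi$ dominates the old one and is nonnegative, so the term $-\gamma\phi(d)$ can be dropped. The constant $P$ is unchanged and $D$ becomes $\max\{D,P\}$. This gives the second expression in $\beta$. Summing over the storages and using \eqref{eq:lip}, \eqref{eq:tilde} and Lemma~\ref{lem:rel} proves (a).
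\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Let $K=\max\{|S^{\min}+\Gamma|,|S^{\max}+\Gamma|\}$, so that $K\ge S/2$. By \eqref{eq:adm} and $\B\subseteq\mathcal U$,
\begin{align*}
\lambda(S^{\min}+\Gamma)&\le-W\overline D+U^{\min}-\gamma S^{\min}\le-W\overline D,\\
\lambda(S^{\max}+\Gamma)&\ge-W\underline D+U^{\max}-\gamma S^{\max}\ge-W\underline D .
\end{align*}
Hence $\lambda K\ge WP$. The first term of $M(\Gamma)$ is at least $\Delta^2/8$, and the second equals $\lambda\gamma K^2$. Therefore
\[
\frac{M(\Gamma)}W\ge\frac{\Delta^2}{8W}+\gamma PK .
\]
By \eqref{eq:adm}, $WD<S$. If $K\ge S$, the right side thus strictly exceeds the first expression in $\beta$. If $K<S$, then also $WP<S$, and the right side strictly exceeds the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
Simulate OBS from $s^\circ$ and the clipped variant from $s(1)$ on the observed disturbances. Denote their levels, actions and stage costs by $(s',u',c')$ and $(s'',u'',c'')$. Set $a_1=1/2$ and
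\[
a_{t+1}=\Pi_{[0,1]}\big(a_t-t^{-1/2}(c'(t)-c''(t))\big).
\]
Apply \eqref{eq:clip} to $\tilde u(t)=a_tu'(t)+(1-a_t)u''(t)$.

Projected gradient descent with steps $t^{-1/2}$ has regret $O(\sqrt T)$ for every sequence of linear losses with uniformly bounded slopes on $[0,1]$ \cite[Theorem 1]{Zink}. Together with convexity, this gives on every sample path
\[
\sum_{t\le T}C(\tilde u(t),\omega(t))\le\min\Big\{\sum_{t\le T}c'(t),\ \sum_{t\le T}c''(t)\Big\}+O(\sqrt T).
\]
Use Lemma~\ref{lem:clip} with $\phi=P|\cdot|$ and $\hat s(t)=a_ts'(t)+(1-a_t)s''(t)$. Then
\[
e(t)=(a_{t+1}-a_t)\big(s'(t+1)-s''(t+1)\big)=O(t^{-1/2}),
\]
so clipping adds $O(\sqrt T)$ to the total cost. The implied constants are deterministic. The long-run cost is therefore at most that of either simulated policy. The claim follows from part (a) and from Theorem~\ref{thm:main} in its form with $\Jr$, since $\Jr\le J^\star\le J^0$ for every initial level and $J^{\mathrm{OBS}}\le J^0$.
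\end{IEEEproof}

\section{The Rejection Variant and Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

Let $\check C(\cdot,\omega)$ be the convex envelope of $C(\cdot,\omega)$. The epigraph of $C(\cdot,\omega)$, cut off above its finite values, is compact, and so is its convex hull. Hence $\check C$ is lower semicontinuous in $u$. Each finite value $\check C(y,\omega)$ is the mean cost of a mixture of at most $n+2$ feasible actions with mean $y$.

The variant uses one virtual state, with $x(1)$ uniform on $\A=\prod_i[-S_i/4,S_i/4]$. After Step 1 it proceeds as follows.
\begin{enumerate}
\item[2')] Minimize $N^{-1}\sum_j\check C(y_j,\omega_j)$ subject to $\sum_jy_j=0$, and represent each $y_j$ by such a mixture. An \emph{item} is a pair consisting of an index $j$ and an action in its mixture. Its weight is the probability of that action. Draw the current item from the mixture of $j_t$.
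\item[3')] The weighted sum of the items' actions is zero. Decompose the weight vector as in Step 3. Draw a group $G$ with probability proportional to its share of the current item's weight.
\item[4')] Denote the actions in the group by $(y_l)_{l\in G}$ and the current item by $j$. Put
\[
\mathcal Z=\Big\{\sum_{l\in G}a_ly_l:\ a\in[0,1]^G\Big\},\qquad \A'=\{z:\ z+\mathcal Z\subseteq\A\}.
\]
Draw independent uniform variables $a_l\in[0,1]$. If $x(t)-\sum_{l\ne j}a_ly_l\in\A'$, apply $u(t)=y_j$. Otherwise apply $u(t)=0$. Set $x(t+1)=x(t)+u(t)$.
\end{enumerate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nonconvex}]
After an accepted step, $x(t+1)\in\A'+\mathcal Z\subseteq\A$. Thus $s(t)=s^\circ+x(t)-x(1)\in\mathcal S$ for all $t$. Both possible actions have finite cost, so the variant is feasible.

Fix the group and the item, and let $x(t)$ be uniform on $\A$. Given the $a_l$, the accepting states form the set $\A'+\sum_{l\ne j}a_ly_l$, which lies in $\A$. The acceptance probability is therefore $|\A'|/|\A|$ for every item of the group. Since $0\in\mathcal U$, the width of $\mathcal Z$ in coordinate $i$ is at most $(n+1)\Delta_i$. Hence
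\[
\frac{|\A'|}{|\A|}\ge1-\epsilon',\qquad \epsilon'=\min\{1,\ 4(n+1)\|\eta\|_1\}.
\]
For smooth $\varphi$, integration in $a_j$ gives the following form of the derivative formula for box splines \cite{BHR}:
\begin{align*}
\E\big[\varphi(x(t+1))-\varphi(x(t))\big]
&=\frac1{|\A|}\int_{\A'}\E\Big[\varphi\Big(z+\sum_{l\ne j}a_ly_l+y_j\Big)-\varphi\Big(z+\sum_{l\ne j}a_ly_l\Big)\Big]dz\\
&=y_j^\top\,\frac1{|\A|}\int_{\A'}\E\,\nabla\varphi\Big(z+\sum_{l\in G}a_ly_l\Big)dz .
\end{align*}
The vector multiplying $y_j^\top$ does not depend on $j$, so the weighted average over the group vanishes. The uniform law is thus preserved, and the proof of Lemma~\ref{lem:inv} applies with items in place of indices.

Each group has nonnegative weighted savings relative to the action $0$. Otherwise, moving its weights to the action $0$ would improve the solution of Step 2'. Let $\check J$ be the optimal value of that step. The calculation in \eqref{eq:step} now gives
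\[
\E\,C(u(t),\omega(t))\le\epsilon'J^0+(1-\epsilon')\,\E\check J .
\]
The function $\check C$ satisfies A2 and A3, and $\check C\le C$. Lemmas~\ref{lem:rel} and~\ref{lem:sample}, applied to $\check C$, show that $\limsup_t\E\check J\le J^\star$. Averaging over $t$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Index the rows and columns of an $n\times n$ matrix $H$ by the nonzero binary vectors of length $\log_2(n+1)$. Let $H_{ij}\in\{0,1\}$ be the inner product of $i$ and $j$ modulo two. Each row and each column has $d=(n+1)/2$ ones, and two distinct columns have $d/2$ ones in common. Thus $H^\top H=(d/2)(I+\mathbf 1\mathbf 1^\top)$, and
\begin{equation}\label{eq:H}
\|H^{-1}s\|_2^2\le\frac4{n+1}\|s\|_2^2\le4\|s\|_\infty^2\qquad(s\in\R^n).
\end{equation}

The network has $n$ storage buses, $n$ generator buses and a reference bus. All net supplies $\delta_i$ are zero, and only the generator buses have generators. Storage levels lie in $[-k/2,k/2]$ and start at $0$. Every line has unit susceptance. Storage bus $i$ is joined to generator bus $j$ by a line of capacity $2$ whenever $H_{ij}=1$. It is also joined to the reference bus by a line of capacity $\zeta>0$, to be chosen below.

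The disturbance is a uniformly random pair $(j,\sigma)\in[n]\times\{\pm1\}$. Generator $j$ may then inject any $r_j\in[-d,d]$ at cost $\sigma r_j/d$, and all other generators are fixed at zero.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
The action $u=0$ is feasible and forces $r_j=0$, so Assumption~\ref{ass} holds and $J^0=0$. No stage cost is below $-1$. Giving generator bus $j$ the angle $-\sigma$ and all other buses the angle zero produces the cost $-1$ and the action $u_i=-\sigma H_{ij}$, which has mean zero. Hence $\Jr=-1$.

Consider any feasible dispatch, with reference angle zero, and put $a=r_j/d\in[-1,1]$. Its cost is $\sigma a$. The angles at the storage buses satisfy $|\theta_i|\le\zeta$. If $\vartheta_l$ is the angle at generator bus $l$, then $r_l=\sum_iH_{il}(\vartheta_l-\theta_i)$, so $|\vartheta_l-r_l/d|\le\zeta$. It follows that
\[
u_i=\sum_lH_{il}(\vartheta_l-\theta_i)-\theta_i=aH_{ij}+e_i,\qquad |e_i|\le(2d+1)\zeta=(n+2)\zeta .
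\]
Use the coordinates $x=H^{-1}s$. By \eqref{eq:H}, $\|x\|_2\le k$. One period adds $a$ to $x_j$ and adds the error $H^{-1}e$ to $x$. Again by \eqref{eq:H}, this error has $\ell_1$ norm at most $\zeta'=2\sqrt n\,(n+2)\zeta$.

Let $L=1+k\sqrt{2/n}$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min\{1,z/L\}\}$, and put $\Psi(x)=\sum_j\psi(x_j)$. Since $|\psi'|\le1$, the function $a\mapsto\sigma a+\psi(x_j+a)$ attains its minimum on $[-1,1]$ at $a=-\sigma$. For any feasible policy, conditionally on the history before period $t$ and with $x=x(t)$,
\[
\E\big[C(u(t),\omega(t))+\Psi(x(t+1))-\Psi(x)\big]
\ge-1-\zeta'+\frac1{2n}\sum_j\big[\psi(x_j+1)+\psi(x_j-1)-2\psi(x_j)\big].
\]
Each bracket in the sum is nonnegative, and it equals $1/L$ when $|x_j|\le L-1$. Because $\|x\|_2\le k$, at least $n/2$ coordinates satisfy this condition. The right side is therefore at least $-1-\zeta'+1/(4L)$.

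The function $\Psi$ is bounded on the feasible states. Summing over $t$ gives $J^\star\ge-1-\zeta'+1/(4L)$. Finally $4L<5+6k/\sqrt n$, so a sufficiently small $\zeta$ yields the stated bound.
\end{IEEEproof}

\end{document}
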